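# Polar versus optimal explained variance for components of equal norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among the measures of the variance explained by correlated components $Y$ studied by Chavent and Chavent (2024), the polar projected variance has a closed form, whereas the optimal projected variance requires a maximization. We ask how far apart the two can be when the $m$ components have the same norm. Write $q$ and $p$ for these two variances divided by $\|Y\|_F^2$. We determine exactly the closure of the set of pairs $(p,q)$. Its lower boundary is $2p^{3/2}/(1+\sqrt p)$ for $p\le 1/2$, and an explicit algebraic arc for $p\ge 1/2$. The bounds $p-q\le(5\sqrt5-11)/2$ and $1-q\le 1.2020\ldots\times(1-p)$ follow, and both are sharp. We also show that the largest ratio $p/q$ is asymptotic to $(m/108)^{1/3}$. In quantum detection, these results give the exact worst case performance of the pretty good measurement on equiprobable pure states, and lower the Barnum–Knill exponent from $2$ to $3/2$.

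**Keywords:** PCA, explained variance, polar decomposition, correlated components, pretty good measurement.

## 1 Introduction

Sparse Principal Component Analysis summarizes a data matrix $A$ by $m$ components $Y=AZ=[y_1\dots y_m]$ which are usually correlated, so that the sum $\|Y\|_F^2$ of their variances counts some information several times. Chavent and Chavent (2024) remove this redundancy by projecting each $y_j$ on one axis $x_j$ of an orthonormal basis $X$. The QR basis gives the *adjusted variance* of Zou et al. (2006). Two other bases do not depend on the order of the components:

- the polar factor of $Y$, which gives the *UP projected variance* $V_{UP}(Y)$;
- the best basis, which gives the *optimal projected variance* $V_{opt}(Y)$.

In their simulations with close eigenvalues, these two variances are visually identical, and their Section 5.1 states that they coincide when the components have equal norms. This holds for $m=2$, but not in general. The positive definite matrix

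$$Y=\begin{pmatrix}4&3&3\\3&5&0\\3&0&5\end{pmatrix}$$

has three columns of squared norm $34$, and $V_{UP}(Y)=66$. The basis $(7,-1,0)/\sqrt{50}$, $(1,7,0)/\sqrt{50}$, $(0,0,1)$ explains $66.38$.

So we ask: **how much variance can the polar basis miss when the components have equal norms?**

With $p=V_{opt}/\|Y\|_F^2$ and $q=V_{UP}/\|Y\|_F^2$, we find for each $p$ the infimum of $q$. Table 1 compares the consequences with the best general bounds known to us. These come from quantum detection theory and make no use of the equality of norms.

| Quantity | Barnum and Knill (2002), Renes (2017) | Equal norms, sharp value |
|---|---|---|
| smallest $q$, as $p\to0$ | $p^2$ | $\sim 2p^{3/2}$ |
| largest $p-q$ | $1/4$ | $0.0901\ldots$ |
| largest $(1-q)/(1-p)$ | $2$ | $1.2020\ldots$ |
| largest $p/q$ for $m$ components | $(1+\sqrt m)/2$ | $\sim(m/108)^{1/3}$ |

*Table 1: Earlier bounds and new results. The first three lines are uniform in $m$.*

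The paper is organized as follows. Section 2 sets the problem and recalls earlier work. Section 3 proves a three-halves law, which is exact for $p\le1/2$. Section 4 treats $p\ge1/2$, where a rank obstruction changes the answer. Section 5 derives the sharp constants and their consequences for ranking and for quantum detection. The longer proofs are in the Appendix.

## 2 Comparing the two variances when norms are equal

### 2.1 Attainable pairs

For any $n\times m$ matrix $Y$, we put $P=(Y^TY)^{1/2}$ and

$$V_{UP}(Y)=\sum_{j=1}^m P_{jj}^2,\qquad V_{opt}(Y)=\max_{\|X\|_2\le1}\ \sum_{j=1}^m\langle y_j,x_j\rangle^2,\tag{1}$$

where $\|X\|_2$ is the operator norm. The objective is convex in $X$, so for $n\ge m$ the maximum is reached at a matrix with $X^TX=I_m$. Hence (1) agrees with the definitions of Chavent and Chavent (2024), and extends them to dependent components. We shall use three elementary properties.

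- **Property 1.** Both variances are continuous functions of $Y^TY$ alone, and $V_{UP}\le V_{opt}\le\|Y\|_F^2$.
- **Property 2.** Both are additive over the blocks of a block diagonal matrix, and $V_{opt}^{1/2}$ satisfies the triangle inequality.
- **Property 3.** If all $\|y_j\|\le1$, then $V_{opt}(Y)\le\operatorname{rank}Y$. Indeed the sum in (1) is at most $\|\Pi X\|_F^2$, where $\Pi$ projects on the range of $Y$.

It is convenient to assume only a common bound on the norms, and to set

$$\|y_j\|^2\le g\quad(j=1\dots m),\qquad p=\frac{V_{opt}(Y)}{mg},\qquad q=\frac{V_{UP}(Y)}{mg}.\tag{2}$$

All bounds proved under (2) thus apply to unequal norms as well, with $g=\max_j\|y_j\|^2$.

Let $\mathcal R$ be the closure of the set of pairs $(p,q)$ produced by *linearly independent* components with $\|y_j\|^2=g$ for all $j$, the number $m$ being arbitrary. Any such $Y$ is of the form $AZ$ with unit norm loadings: take $A=Y$ and $Z=I_m$.

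**Lemma 2.1** (Equalization of norms). *The set $\mathcal R$ contains the pair $(p,q)$ of every matrix satisfying (2). Moreover*

$$\mathcal R=\{(p,q):\ 0\le p\le1,\ f(p)\le q\le p\}$$

*for a continuous, convex, nondecreasing function $f$ with $f(0)=0$.*

The proof is in Section 7.2 of the Appendix. Our problem is to compute $f$.

### 2.2 What is known

The quantities (1) are classical in quantum detection. When $\|Y\|_F=1$, the columns of $Y$ describe pure states with prior probabilities $\|y_j\|^2$. Then $V_{opt}$ is the best probability of identifying the state, and $V_{UP}$ is the success probability of the *pretty good*, or *square root*, measurement of Belavkin (1975) and Hausladen and Wootters (1994). See Montanaro (2007, Section 2.1) for this correspondence.

It is known there that equal priors do not make this measurement optimal. For independent states, it is optimal exactly when $P$ has a constant diagonal on each irreducible block (Dalla Pozza and Pierobon, 2015, Theorem 3).

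With $p$ and $q$ normalized by $\|Y\|_F^2$, Barnum and Knill (2002) proved $q\ge p^2$, and hence $1-q\le2(1-p)$. Renes (2017) refined this to

$$q\ge p^2+\frac{(1-p)^2}{m-1},$$

which implies $p/q\le(1+\sqrt m)/2$ and is attained by collinear components of unequal norms. Tyson (2009) showed that the factor $2$ is already sharp for two pure states with unequal priors.

For equal priors and *fixed* $m$, a theorem of Holevo (1978) gives $(1-q)/(1-p)\to1$ as the states become orthogonal. We shall see that this limit is not uniform in $m$.

## 3 A three-halves law

By Property 1 we may suppose that $Y=P$. Let $X$ be an orthogonal matrix which achieves $V_{opt}$, and put

$$a_j=\langle x_j,Px_j\rangle,\qquad b_j=\langle e_j,Pe_j\rangle,\qquad c_j=\langle x_j,Pe_j\rangle,$$

where $e_1\dots e_m$ is the canonical basis. We choose the signs of the $x_j$ so that $c_j\ge0$. Then $V_{UP}=\sum b_j^2$, $V_{opt}=\sum c_j^2$, and

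$$c_j^2\le a_jb_j,\qquad c_j^2\le g,\qquad \sum_j a_j=\operatorname{tr}P=\sum_j b_j.\tag{3}$$

The first inequality is also the starting point of the Barnum–Knill argument, as presented by Montanaro (2007, Appendix A). That argument continues with $\sum a_j^2\le\operatorname{tr}P^2$. We use instead the other two relations in (3).

**Lemma 3.1** (A scalar inequality). *Let $s,\kappa>0$ and $\beta=\kappa s^{3/2}/(1+s)$. If $a,b\ge0$, $c^2\le ab$ and $|c|\le\kappa$, then*

$$(b-\beta)^2+2\beta a\ \ge\ \frac{s(3+2s)}{(1+s)^2}\,c^2 .$$

**Proof.** We may assume $c\neq0$, so that $b>0$. The left side is at least $c^2\big[(b-\beta)^2/\kappa^2+2\beta/b\big]$. The bracket is convex in $b$ and stationary at $b=\kappa\sqrt s$, where it equals $s/(1+s)^2+2s/(1+s)$. ∎

**Proposition 3.2** (Three-halves law). *For all $p\in[0,1]$,*

$$f(p)\ \ge\ \frac{2p^{3/2}}{1+\sqrt p}\ \ge\ p^{3/2},\qquad\qquad 1-f(p)\le\tfrac54(1-p).\tag{4}$$

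*The first inequality is an equality for $0\le p\le1/2$.*

**Proof.** Scale $Y$ so that $g=1$, and apply Lemma 3.1 with $\kappa=1$ to each triple $(a_j,b_j,c_j)$. When we average over $j$, the terms linear in $a_j$ and $b_j$ cancel by (3). This leaves

$$q\ \ge\ \frac{s(3+2s)\,p-s^3}{(1+s)^2}\qquad\text{for all }s>0.$$

The choices $s=\sqrt p$ and $s=1$ give (4).

Conversely, let $s^2=k/m\le1/2$. Since $k\le m-k$, there is a $k\times(m-k)$ matrix $W$ with orthonormal rows and columns of equal norm (Section 7.1). Consider

$$Y=\big[\,I_k\ ,\ \sqrt{1/s-1}\;W\,\big].\tag{5}$$

Its columns have squared norms $1$ and $s/(1+s)$. As $YY^T=I_k/s$, we have $P=\sqrt s\,Y^TY$. Hence, with $g=1$,

$$q=s\Big[s^2+(1-s^2)\frac{s^2}{(1+s)^2}\Big]=\frac{2s^3}{1+s}.$$

The choice $X=[I_k,0]$ shows that $p\ge s^2$. Lemma 2.1 now gives $f(s^2)\le2s^3/(1+s)$, first for rational $s^2\le1/2$, and then on $[0,1/2]$ by continuity. ∎

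In example (5), the short components pull the polar basis away from the long ones, equally in all $k$ directions. This takes at least $k$ short components, so the construction stops at $p=1/2$.

## 4 The exact boundary beyond one half

When short components are in the minority, they can act only on a fraction $\theta$ of the directions. We let the long components have singular value $1$ on these directions and $r$ on the others. The short components raise the first of these values from $1$ to $\tau$. The worst choice of $\tau$ and $r$ will turn out to be given by

$$\tau^4=1+\theta+(1-\theta)\,r\tau,\qquad\qquad \frac{2r^2-1}{1-r}=\frac{(1+\theta)(\tau+1)}{\tau(\tau-1)}.\tag{6}$$

**Lemma 4.1** (Parameters). *For each $\theta\in[0,1]$, system (6) has a unique solution with $\tau>1$ and $1/\sqrt2<r<1$. It depends continuously on $\theta$, and satisfies*

$$2^{1/4}\le\tau<5/4,\qquad 0.9<r<1.\tag{7}$$

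The proof is in Section 7.3. With this solution we define

$$\beta=\tau-\frac1\tau,\qquad \bar b=\frac\theta\tau+(1-\theta)r,\qquad \bar c=\theta+(1-\theta)r,\qquad \bar g=\theta+(1-\theta)r^2,$$

$$p_\theta=\frac{\bar c^{\,2}}{(1+\theta)\bar g},\qquad q_\theta=\frac{\bar b^{\,2}+\theta\beta^2}{(1+\theta)\bar g},\qquad \gamma=\frac{\beta(\tau-1)^2}{1-r},\qquad C_\theta=\frac{2\beta\tau+\gamma}{\bar c}.$$

The point $(p_\theta,q_\theta)$ moves continuously from $(1,1)$ at $\theta=0$ to $(1/2,\sqrt2-1)$ at $\theta=1$. In particular $p_\theta$ takes every value in $[1/2,1]$.

**Lemma 4.2** (Attainability and slope). *For all $\theta\in[0,1]$,*

$$f(p_\theta)\le q_\theta,\qquad C_\theta(1-p_\theta)\le1-q_\theta,\qquad C_\theta\le5/4.$$

The proof is in Section 7.4. For the matching lower bound we need more than (3). The next lemma shows that the vectors $P^{1/2}(x_j-\tau e_j)$ cannot all be small on a majority of well explained components.

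**Lemma 4.3** (Rank obstruction). *With the notation of Section 3, for every $S\subset\{1\dots m\}$, $\tau>1$ and $t>0$,*

$$\sum_{j\in S}(a_j-2\tau c_j+\tau^2b_j)\ \ge\ (\tau-1)^2\Big[\frac12\sum_{j\in S}\big(c_j+t-\|y_j-tx_j\|\big)-t\,(m-|S|)\Big].$$

The proof is in Section 7.5. We can now state the main result.

**Theorem 4.4** (Attainable pairs). *Every matrix satisfying (2) obeys*

$$q\ \ge\ q_\theta+C_\theta\,(p-p_\theta)\qquad\text{for all }\theta\in[0,1].\tag{8}$$

*Consequently $\mathcal R=\{(p,q):0\le p\le1,\ f(p)\le q\le p\}$, where*

$$f(p)=\frac{2p^{3/2}}{1+\sqrt p}\quad\text{for }0\le p\le\tfrac12,\qquad\qquad f(p_\theta)=q_\theta\quad\text{for }0\le\theta\le1.$$

The proof is in Section 7.6. Table 2 gives some values on the second arc.

| $\theta$ | 1 | 0.5 | 0.25 | 0.1 | 0 |
|---|---|---|---|---|---|
| $p=p_\theta$ | 0.500 | 0.666 | 0.799 | 0.909 | 1 |
| exact bound $f(p)$ | 0.414 | 0.604 | 0.760 | 0.890 | 1 |
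| Barnum–Knill bound $p^2$ | 0.250 | 0.444 | 0.639 | 0.826 | 1 |

*Table 2: The lower boundary of $\mathcal R$ for $p\ge1/2$ (rounded values).*

## 5 Comparison of the two explained variances

### 5.1 Constants independent of the number of components

At $\theta=0$, system (6) gives $\tau\simeq1.20535$ and $r\simeq0.92159$, and so $C_0=1.2020\ldots$

**Proposition 5.1.** *Every matrix satisfying (2) obeys*

$$p-q\le\epsilon_*:=\frac{5\sqrt5-11}{2}=0.0901\ldots,\qquad\qquad 1-q\le C_0\,(1-p).$$

*Neither constant can be lowered, even for independent components of equal norm.*

**Proof.** By (4), $p-q\le s^2(1-s)/(1+s)$ with $s=\sqrt p$. This function is largest when $s^2+s=1$, where it equals $s^5=\epsilon_*$. The corresponding value $p_*=(3-\sqrt5)/2$ is below $1/2$, so the bound is reached in $\mathcal R$.

The second inequality is (8) for $\theta=0$. For $\theta>0$, the point $(p_\theta,q_\theta)$ of $\mathcal R$ has $p_\theta\le1/(1+\theta)<1$, and Lemma 4.2 gives $(1-q_\theta)/(1-p_\theta)\ge C_\theta$. Finally $C_\theta\to C_0$ as $\theta\to0$. ∎

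Thus, for equal norms, the variance which the polar basis discards as redundant exceeds the smallest possible amount by at most $20.21\%$.

### 5.2 The largest ratio for a given number of components

**Theorem 5.2** (Cube root law). *Let $R_m$ be the supremum of $V_{opt}(Y)/V_{UP}(Y)$ over $m$ independent components of equal norm. Then $R_m\le m^{1/3}$ for all $m$, and*

$$R_m=(1+o(1))\,(m/108)^{1/3}\qquad\text{as }m\to\infty.$$

The proof is in Section 7.7. Equal norms therefore do not keep the two variances within a constant factor. They do reduce the growth of the worst ratio from $m^{1/2}$ to $m^{1/3}$.

### 5.3 Consequences for ranking

Chavent and Chavent (2024) examine numerically how large a difference in explained variance must be for the definitions to rank two sets of components alike. For equal norms, the worst case threshold is now known.

Let $Y$ and $Y'$ each have $m$ components, all of the same norm. If $q(Y)-q(Y')>\epsilon_*$, then

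$$p(Y)\ge q(Y)>q(Y')+\epsilon_*\ge p(Y'),$$

so the optimal variance confirms the polar ranking.

No smaller threshold works for all $m$. To see this, approximate the points $(p_*-\eta,p_*-\eta)$ and $(p_*,p_*-\epsilon_*)$ of $\mathcal R$ by $Y$ and $Y'$ respectively, with $\eta>0$ small. Repeating diagonal blocks gives both matrices the same number of columns.

### 5.4 Equiprobable pure states

The proofs of all our inequalities hold over $\mathbb C$. One replaces transposes by adjoints and squares by squared moduli, and chooses the phases of the $x_j$ so that $c_j\ge0$. The extremal examples are real. By the correspondence of Section 2.2, every finite ensemble of equiprobable pure states satisfies

$$P_{\rm PGM}\ \ge\ f(P_{\rm opt})\ \ge\ P_{\rm opt}^{3/2},\qquad\qquad 1-P_{\rm PGM}\le C_0\,(1-P_{\rm opt}),$$

where $P_{\rm PGM}$ and $P_{\rm opt}$ are the success probabilities of the pretty good and of the optimal measurement. The function $f$, the exponent $3/2$ and the constant $C_0$ are best possible.

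## 6 Conclusion

Equality of the norms does not make the polar basis optimal, but it strongly limits its loss. We have described this limitation completely when the number of components is free, and found the leading term of the worst ratio when this number is prescribed. The boundary of $\mathcal R$ is approached by families whose size tends to infinity. The exact set of pairs $(p,q)$ for a fixed $m\ge3$ is not determined here.

## 7 Appendix

### 7.1 Classical matrix results

We write $\|\cdot\|_*$ for the sum of the singular values, and list eigenvalues and singular values in decreasing order. The following facts can be found in Bhatia (1997).

- **Schur–Horn.** For $1\le k\le N$ there is an $N\times N$ orthogonal projector of rank $k$ with constant diagonal. Equivalently, there is a $k\times N$ matrix with orthonormal rows whose columns all have squared norm $k/N$.
- **Ky Fan.** If $P$ is symmetric and $\Pi$ is an orthogonal projector of rank $k$, then $\operatorname{tr}(P\Pi)$ is at least the sum of the $k$ smallest eigenvalues of $P$.
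- **Mirsky.** For matrices of the same size, $\sum_i|\sigma_i(M)-\sigma_i(M')|\le\|M-M'\|_*$.
- **Löwner.** If $0\preceq G\preceq G'$, then $G^{1/2}\preceq G'^{1/2}$.

We also use the formula $P_{jj}=\langle y_j,(YY^T)^{-1/2}y_j\rangle$, valid when $YY^T$ is invertible.

### 7.2 Proof of Lemma 2.1

Let $Y$ satisfy (2) with $g=1$. The block diagonal matrix $Y_L$ made of $L$ copies of $Y$ has $M=Lm$ columns and the same pair $(p,q)$. Append to $Y_L$ one row $v^T$, chosen so that all columns have norm $1$, and call the result $\tilde Y$. Then $|v_j|\le1$, and Properties 2 and 3 give

$$\big|V_{opt}(\tilde Y)^{1/2}-V_{opt}(Y_L)^{1/2}\big|\le1.$$

Let $P_L$ and $\tilde P$ be the square roots of the two Gram matrices. We have $\tilde P\succeq P_L$ by Löwner's theorem, and

$$\operatorname{tr}\tilde P=\|\tilde Y\|_*\le\|Y_L\|_*+\|v\|\le\operatorname{tr}P_L+\sqrt M.$$

The diagonal entries of $P_L$ and $\tilde P$ lie in $[0,1]$, so $0\le V_{UP}(\tilde Y)-V_{UP}(Y_L)\le2\sqrt M$. Hence the pair of $\tilde Y$ tends to $(p,q)$ as $L\to\infty$.

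Replacing the Gram matrix $G$ of $\tilde Y$ by $(1-\eta)G+\eta I$ makes the components independent and preserves their norms. Letting $\eta\to0$ shows that $(p,q)\in\mathcal R$.

Block diagonal sums realize all rational convex combinations of pairs, so the compact set $\mathcal R$ is convex. It lies in $\{0\le q\le p\le1\}$, and the matrices $0$ and $I$ show that it contains $(0,0)$ and $(1,1)$. It therefore has the stated form, with $f$ convex, lower semicontinuous, nonnegative and zero at $0$. Such a function on $[0,1]$ is continuous and nondecreasing. ∎

### 7.3 Proof of Lemma 4.1

Fix $r\in[1/\sqrt2,1]$ and write the first equation of (6) as

$$\tau^3-(1+\theta)/\tau=(1-\theta)r.\tag{9}$$

The left side increases strictly with $\tau$. It is below the right side at $\tau=1$, and above $1-\theta$ at $\tau=5/4$. So (9) has a unique root $\tau(\theta,r)\in(1,5/4)$, which is continuous, and nondecreasing in $r$.

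Insert this root in the second equation of (6). The right side is then nonincreasing in $r$, and larger than $7.2$ because $\tau<5/4$. The left side increases strictly from $0$ to $+\infty$ on $[1/\sqrt2,1)$, and equals $6.2$ at $r=0.9$. There is thus exactly one solution, and it has $r>0.9$. Strict monotonicity in $r$ and joint continuity imply that it is continuous in $\theta$.

Finally, at $\tau=2^{1/4}$ the left side of (9) equals $(1-\theta)2^{-1/4}\le(1-\theta)r$. Hence $\tau\ge2^{1/4}$. ∎

### 7.4 Proof of Lemma 4.2

**Attainability.** Let $\theta=l/k$ with $1\le l\le k$. Take an $l\times k$ matrix $W$ with orthonormal rows and columns of squared norm $\theta$. Put $\Pi=W^TW$ and

$$Y=\big[\,\Pi+r(I_k-\Pi)\ ,\ \sqrt{\tau^2-1}\;W^T\,\big],\qquad\text{so that}\quad YY^T=\tau^2\Pi+r^2(I_k-\Pi).$$

The first $k$ columns have squared norm $\bar g$, and $P_{jj}=\bar b$. The last $l$ columns have squared norm $\tau^2-1<9/16<\bar g$, and $P_{jj}=\beta$. The choice $X=[I_k,0]$ gives $V_{opt}\ge k\bar c^{\,2}$.

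So (2) holds with $g=\bar g$, $q=q_\theta$ and $p\ge p_\theta$. Lemma 2.1 gives $f(p_\theta)\le q_\theta$, and this extends to all $\theta$ by continuity.

**Identities.** We write $C=C_\theta$. The two equations (6) give

$$\bar b=\beta(1+\tau^2),\qquad \gamma(2r^2-1)=(1+\theta)\beta^2.\tag{10}$$

From the definitions of $\beta$, $\bar b$ and $\bar c$,

$$(1+\tau^2)\bar b+\theta\beta-2\tau\bar c=(\tau-1)^2(1-\theta)r.$$

Multiplying by $\beta$ gives $\bar b^{\,2}+\theta\beta^2-2\beta\tau\bar c=\gamma(\bar c-\bar g)$, that is,

$$C\bar c^{\,2}=\bar b^{\,2}+\theta\beta^2+\gamma\bar g.\tag{11}$$

Put $\mu=\beta^2+\gamma(1-r^2)$. By (10) we also have $\mu=\gamma r^2-\theta\beta^2$. Adding $\theta$ times the first expression to the second gives $(1+\theta)\mu=\gamma\bar g$, so (11) becomes

$$q_\theta=Cp_\theta-\mu/\bar g.\tag{12}$$

We introduce the function

$$h(a,b,c)=b^2-Cc^2+\mu+2\beta(a-b).$$

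It can be written in two other ways:

$$h=(b-\beta)^2+2\beta a-Cc^2+\gamma(1-r^2),\tag{13}$$

$$h=2\beta(a-2\tau c+\tau^2b)+(b-\bar b)^2-C(c-\bar c)^2+\gamma(\bar g+r^2-2c).\tag{14}$$

Formula (13) is immediate. In (14), the coefficient of $b$ is correct by (10), that of $c$ by the definition of $C$, and the constant term by (11) and $\mu=\gamma r^2-\theta\beta^2$.

**Slope.** Evaluate (14) at $a=b=c=\sqrt{\bar g}$. Since $\beta(\tau-1)^2=\gamma(1-r)$, we obtain

$$(1-C)\bar g+\mu=\gamma(\sqrt{\bar g}-r)^2+(\sqrt{\bar g}-\bar b)^2-C(\sqrt{\bar g}-\bar c)^2.\tag{15}$$

By (7) and (10), we have $\beta<0.45$, $\gamma<0.66$, $2\beta\tau<9/8$ and $\bar c>0.9$, so that $C<2$. Also $\bar g-\bar c^{\,2}=\theta(1-\theta)(1-r)^2$, and (7) yields

$$0\le\sqrt{\bar g}-\bar c\le\theta/180,\qquad \sqrt{\bar g}-\bar b\ \ge\ \bar c-\bar b=\theta(1-1/\tau)\ \ge\ \theta/7.$$

Hence (15) is nonnegative. By (12), this says that $C(1-p_\theta)\le1-q_\theta$.

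On the other hand, (4) gives $1-q_\theta\le1-f(p_\theta)\le\frac54(1-p_\theta)$. For $\theta>0$ we have $p_\theta\le1/(1+\theta)<1$, and so $C\le5/4$. The case $\theta=0$ follows by continuity. ∎

### 7.5 Proof of Lemma 4.3

The case $S=\emptyset$ is trivial. Let $k=|S|$ and $l=m-k$, let $J$ be the $m\times k$ matrix with columns $e_j$, $j\in S$, and put $B=(X-\tau I)J$. The left side of the lemma is $\operatorname{tr}(PBB^T)$.

As $X$ is orthogonal, $\|Bv\|\ge(\tau-1)\|v\|$ for all $v$. Therefore $BB^T\succeq(\tau-1)^2\Pi$, where $\Pi$ is the rank $k$ projector on the range of $B$.

Let $\lambda_i$ be the eigenvalues of $P$, and $\sigma_1\dots\sigma_k$ the singular values of $PJ$. Deleting columns does not increase singular values, so $\sigma_i\le\lambda_i$. Ky Fan's inequality gives

$$\frac{\operatorname{tr}(PBB^T)}{(\tau-1)^2}\ \ge\ \sum_{i>l}\lambda_i\ \ge\ \sum_{l<i\le k}\sigma_i\ \ge\ \sum_{i=1}^k\min(\sigma_i,t)-tl.$$

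This remains true when $l\ge k$, the third expression being then zero.

Now $2\min(\sigma_i,t)=\sigma_i+t-|\sigma_i-t|$. Since $XJ$ has orthonormal columns,

$$\sum_i\sigma_i\ \ge\ \operatorname{tr}\big((XJ)^TPJ\big)=\sum_{j\in S}c_j.$$

All singular values of $tXJ$ equal $t$. Mirsky's inequality, followed by the triangle inequality over the columns, gives

$$\sum_i|\sigma_i-t|\ \le\ \|PJ-tXJ\|_*\ \le\ \sum_{j\in S}\|y_j-tx_j\|.$$

The three displays together prove the lemma. ∎

### 7.6 Proof of Theorem 4.4 (notations of Section 7.4)

Fix $\theta$, scale $Y$ so that $g=\bar g$, and put $h_j=h(a_j,b_j,c_j)$. By (3) and (12),

$$\sum_jh_j=m\bar g\,\big[q-q_\theta-C(p-p_\theta)\big].$$

We must show that this sum is nonnegative. Define

$$\delta=\frac{1-r}2,\qquad t=\frac{1+r}2,\qquad S=\{j:c_j>2\beta\},\qquad w_j=(\bar g-2tc_j+t^2)^{1/2}.$$

Then $t=1-\delta$, $r=t-\delta$ and $\|y_j-tx_j\|\le w_j$.

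**Step 1: indices outside $S$.** Lemma 3.1 with $s=1$ and $\kappa=2\beta$ gives $(b_j-\beta)^2+2\beta a_j\ge\frac54c_j^2$. As $C\le5/4$, formula (13) yields

$$h_j\ \ge\ \gamma(1-r^2)=4\gamma\delta t\qquad(j\notin S).\tag{16}$$

**Step 2: indices in $S$.** Since $2\beta(\tau-1)^2=4\gamma\delta$, Lemma 4.3 gives

$$2\beta\sum_{j\in S}(a_j-2\tau c_j+\tau^2b_j)\ \ge\ 2\gamma\delta\sum_{j\in S}(c_j+t-w_j)-4\gamma\delta t\,(m-|S|).$$

The last term is exactly compensated by (16). We use (14) for $j\in S$, drop the squares $(b_j-\bar b)^2$, and note that

$$\bar g+r^2-2c_j+2\delta(c_j+t-w_j)=\bar g-2tc_j+t^2+\delta^2-2\delta w_j=(w_j-\delta)^2.$$

We obtain

$$\sum_{j=1}^m h_j\ \ge\ \sum_{j\in S}\big[\gamma(w_j-\delta)^2-C(c_j-\bar c)^2\big].$$

The relations $\bar g=2t\bar c-r$ and $t^2-r=\delta^2$ give $w_j^2-\delta^2=2t(\bar c-c_j)$. Hence

$$\sum_{j=1}^m h_j\ \ge\ \sum_{j\in S}(w_j-\delta)^2\Big[\gamma-C\,\frac{(w_j+\delta)^2}{4t^2}\Big].\tag{17}$$

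**Step 3: the brackets in (17) are nonnegative.** Put $\nu=(4\gamma/5)^{1/2}$. As $C\le5/4$, it suffices to prove that $w_j\le2t\nu-\delta$ for $j\in S$.

By (7), $\beta>0.348$ and $\beta(\tau+1)>3/4$. Therefore $1-1/\tau=\beta/(\tau+1)\le\frac43\beta^2$. Using (10), $\tau<4/3$ and $2r^2-1\le r$, we get

$$\bar c-2\beta=(\bar c-\bar b)+(\bar b-2\beta)=\theta\Big(1-\frac1\tau\Big)+\tau\beta^2\ \le\ \frac43(1+\theta)\beta^2\ \le\ \frac43\,r\gamma=\frac53\,r\nu^2.$$

For $j\in S$ it follows that

$$w_j^2\ \le\ \delta^2+2t(\bar c-2\beta)\ \le\ \delta^2+4t\nu^2\cdot\tfrac56(1-2\delta).$$

By (10) we also have $\gamma\ge\beta^2$, so that $\nu>0.3$ and

$$(2t\nu-\delta)^2=\delta^2+4t\nu^2\Big(t-\frac\delta\nu\Big)\ \ge\ \delta^2+4t\nu^2\Big(1-\frac{13}3\delta\Big).$$

The inequality $\frac56(1-2\delta)\le1-\frac{13}3\delta$ is equivalent to $\delta\le1/16$, and (7) gives $\delta<1/20$. Since $2t\nu-\delta>0$, we conclude that $w_j\le2t\nu-\delta$.

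This proves (8), and hence $f(p_\theta)\ge q_\theta$. Lemma 4.2 gives the reverse inequality, and Proposition 3.2 gives $f$ on $[0,1/2]$. ∎

### 7.7 Proof of Theorem 5.2

We take components of norm $1$ and write $R=V_{opt}/V_{UP}$. As in Section 7.2, a small perturbation restores linear independence, so dependent components may be allowed. We have

$$V_{UP}\ \ge\ (\operatorname{tr}P)^2/m\ \ge\ \operatorname{tr}(P^2)/m=1.\tag{18}$$

By (4), $p^3\le q^2$, that is, $R^3\,V_{UP}\le m$. In particular $R\le m^{1/3}$.

**Upper estimate.** It is enough to consider matrices with $R\ge(m/108)^{1/3}$. For these, $V_{UP}\le108$, and (18) gives $\operatorname{tr}P\le\sqrt{108\,m}$ and $V_{opt}\ge(m/108)^{1/3}$. All terms $o(1)$ below are uniform over such matrices.

Let $k=\lceil m^{1/6}\rceil$. Split the spectral decomposition of $P$ as $P=P'+P''$, where $P'$ carries the $k$ largest eigenvalues. The columns of $P'$ and $P''$ are projections of those of $P$, and so have norm at most $1$. Properties 2 and 3 give

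$$V_{opt}(P'')^{1/2}\ \ge\ V_{opt}(P)^{1/2}-\sqrt k=(1-o(1))\,V_{opt}(P)^{1/2}.$$

Each eigenvalue of $P''$ is at most $\operatorname{tr}P/k$, so $\operatorname{tr}(P''^2)\le108\,m/k=o(m)$. As $\operatorname{tr}(P^2)=m$, the trace $T=\operatorname{tr}P'$ satisfies

$$(1-o(1))\sqrt m\ \le\ \big(\operatorname{tr}P'^2\big)^{1/2}\ \le\ T\ \le\ \sqrt{108\,m}.$$

Let $X$ be an optimal orthogonal matrix for $P''$. Put $a_j=\langle x_j,P''x_j\rangle$ and $c_j=\langle x_j,P''e_j\rangle$, and keep $b_j=P_{jj}$. Then $|c_j|\le1$, $c_j^2\le a_jP''_{jj}\le a_jb_j$, and $\sum a_j=\sum b_j-T$.

Choose now $\beta=2T/m$, and let $s>0$ solve $s^{3/2}/(1+s)=\beta$. Lemma 3.1 with $\kappa=1$ gives

$$V_{UP}(P)=\sum_j\big[(b_j-\beta)^2+2\beta a_j\big]\ \ge\ \frac{s(3+2s)}{(1+s)^2}\,V_{opt}(P'').$$

Here $\beta\to0$, so $s\to0$, while $s\ge\beta^{2/3}\ge(1-o(1))(4/m)^{1/3}$. Therefore

$$1/R\ \ge\ (1-o(1))\,3\,(4/m)^{1/3}=(1-o(1))\,(108/m)^{1/3}.$$

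**Lower estimate.** For large $m$, let $k=\lceil(2m)^{1/3}\rceil$ and $N=\lfloor(m-k)/(2k)\rfloor$, and let $u_0,u_1\dots u_k$ be the canonical basis of $\mathbb R^{k+1}$. We form $Y$ from three groups of unit columns:

- the vectors $u_1\dots u_k$;
- $N$ copies of each of the $2k$ vectors $\sqrt{1-1/k}\;u_0\pm u_i/\sqrt k$, $i=1\dots k$;
- fewer than $2k$ copies of $u_0$, to reach $m$ columns.

The matrix $YY^T$ is diagonal. Its entry is $\Lambda=1+2N/k\sim m/k^2$ on each of $u_1\dots u_k$, and $\Lambda_0=m-k\Lambda\sim m$ on $u_0$. In the three groups, $P_{jj}$ equals respectively

$$\Lambda^{-1/2}\sim\frac k{\sqrt m},\qquad \Big(1-\frac1k\Big)\Lambda_0^{-1/2}+\frac1k\,\Lambda^{-1/2}\sim\frac2{\sqrt m},\qquad \Lambda_0^{-1/2}\sim\frac1{\sqrt m}.$$

Hence $V_{UP}=k^3/m+4+o(1)=6+o(1)$. The first group alone gives $V_{opt}\ge k$, so

$$R_m\ \ge\ (1-o(1))\,\frac{(2m)^{1/3}}6=(1-o(1))\,(m/108)^{1/3}.\qquad∎$$

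## References

H. Barnum and E. Knill. Reversing quantum dynamics with near-optimal quantum and classical fidelity. *Journal of Mathematical Physics*, 43:2097–2106, 2002.

V. P. Belavkin. Optimal multiple quantum statistical hypothesis testing. *Stochastics*, 1:315–345, 1975.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

M. Chavent and G. Chavent. From explained variance of correlated components to PCA without orthogonality constraints. arXiv:2402.04692, 2024.

N. Dalla Pozza and G. Pierobon. On the optimality of square root measurements in quantum state discrimination. arXiv:1504.04908, 2015.

P. Hausladen and W. K. Wootters. A "pretty good" measurement for distinguishing quantum states. *Journal of Modern Optics*, 41:2385–2390, 1994.

A. S. Holevo. On asymptotically optimal hypothesis testing in quantum statistics. *Theory of Probability and its Applications*, 23:411–415, 1978.

A. Montanaro. On the distinguishability of random quantum states. *Communications in Mathematical Physics*, 273:619–636, 2007. arXiv:quant-ph/0607011.

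J. M. Renes. Better bounds on optimal measurement and entanglement recovery, with applications to uncertainty and monogamy relations. arXiv:1707.01114, 2017.

J. Tyson. Error rates of Belavkin weighted quantum measurements and a converse to Holevo's asymptotic optimality theorem. *Physical Review A*, 79:032343, 2009.

H. Zou, T. Hastie and R. Tibshirani. Sparse principal component analysis. *Journal of Computational and Graphical Statistics*, 15:265–286, 2006.
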